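# Sharp Rates of Convergence for a Kuhn-Tucker Algorithm on Strongly Convex Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Kuhn-Tucker algorithm of Rosen [1965] and Schultz [1971] prevents zigzagging by a constraint tolerance tied to the square of the norm of the projected gradient. This paper asks what that choice costs, and what happens if the square is replaced by a power $a>0$. The objective is strongly convex with a Lipschitz gradient, the feasible set is a polytope, and no nondegeneracy is assumed. With the square, convergence is linear if the Hessian is Lipschitz. If the Hessian is only Hölder continuous with exponent $s-2\in(0,1)$, the worst objective error after $j$ steps has exact order $j^{-2s/(3-s)}$. With only a Lipschitz gradient the order is $j^{-4}$. The powers which give linear convergence on all problems with a Lipschitz Hessian are exactly $1\le a\le2$. Smaller powers fail on a quadratic and larger powers on a cubic, in each case for an open set of starting points.

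## 1. Introduction

A feasible direction method ends its line search when it meets a constraint. To keep such steps from becoming too short, it is usual to treat as active every constraint within some distance $\varepsilon$ of the current point. In the Kuhn-Tucker algorithm of Schultz [1971], $\varepsilon$ is halved together with a threshold $p$ for the *squared* norm of the search direction. His proof of convergence uses only that $\varepsilon$ and $p$ tend to zero together, so it gives no reason to prefer the square to any other power. The square even appears to be a poor choice. At distance $r$ from the solution it guarantees a step only of order $r^2$, while the usual proof of linear convergence needs a step of order $r$.

We show that the square is in fact a critical power. For strongly convex objectives on polytopes, it is the largest power which guarantees linear convergence on smooth problems, and the guarantee is lost if a Lipschitz Hessian is weakened to a Hölder continuous one. Thus the speed of this first order method depends on the continuity of the second derivatives. The reason is that a long succession of short steps can be sustained only by the part of the objective which is not quadratic.

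Section 2 describes the algorithm with a general power $a$. Section 3 gives conditions, involving no objective function, which bound the number of consecutive steps ending on a constraint. In section 4 this bound is used to obtain rates of convergence for all $a\ge1$. Section 5 shows that the sublinear rates are attained and that powers outside $[1,2]$ fail on polynomials. Earlier work is discussed in the last section.

## 2. The Problem, the Algorithm and Notation

We seek $\bar x$ such that

(2.1) $\quad f(\bar x)=\min_{x\in X}f(x),\qquad X=\{x\in R^n\mid h_i(x)\equiv b_i-n_ix\ge0,\ i=1,\dots,m\}.$

Juxtaposed vectors denote a scalar product, norms are Euclidean, and $\|n_i\|=1$. The set $X$ is nonempty and compact. The function $f$ is differentiable near $X$, and there are $0<\mu\le L$ such that for $x,y\in X$

(2.2) $\quad(\nabla f(y)-\nabla f(x))(y-x)\ge\mu\|y-x\|^2,\qquad\|\nabla f(y)-\nabla f(x)\|\le L\|y-x\|.$

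Neither independence of the normals nor strict complementarity is assumed.

**(2.3) Definition.** These problems form the class $\mathcal F_2$. For $2<s\le3$, the class $\mathcal F_s$ consists of those for which $f$ is twice continuously differentiable near $X$ and $\nabla^2f$ is Hölder continuous on $X$ with exponent $s-2$.

Put $Q_x=0$ if $s=2$ and $Q_x=\nabla^2f(x)$ if $s>2$. For a problem in $\mathcal F_s$ there is then a constant $C$ with

(2.4) $\quad\|Q_x\|\le C,\qquad\|\nabla f(y)-\nabla f(x)-Q_x(y-x)\|\le C\|y-x\|^{s-1}\quad(x,y\in X).$

For a set $I$ of constraints, $K_I$ is the convex cone and $M_I$ the subspace generated by the $n_i$, $i\in I$. Orthogonal projection on a subspace $E$ is written $P_E$. Given a vector $g$, let $\nu$ minimize $\|g+\nu\|$ over $K_I$, and put $d=d(g,I)=-g-\nu$. This is the projection of $-g$ on the cone $\{d\mid n_id\le0,\ i\in I\}$. With $J=\{i\in I\mid n_id=0\}$, the optimality conditions for $\nu$ give (Schultz [1971], theorem 5.16 and its proof)

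(2.5) $\quad n_id\le0\ \ (i\in I),\qquad-g-d\in K_J,\qquad d=-P_{M_J^\perp}g,\qquad gd=-\|d\|^2.$

Let $I(x,\varepsilon)=\{i\mid h_i(x)\le\varepsilon\}$ and $\phi(x,\varepsilon)=\|d(\nabla f(x),I(x,\varepsilon))\|^2$.

**THE KUHN-TUCKER ALGORITHM WITH POWER $a$**

Positive numbers $a,\varepsilon,p$ and a point $x_1\in X$ are given.

(2.6) Step 1. Stop if $\phi(x_j,0)=0$. Otherwise put $\varepsilon_j=\varepsilon$, $p_j=p$.

(2.7) Step 2. While $\phi(x_j,\varepsilon_j)<p_j$, replace $p_j$ by $p_j/2$ and $\varepsilon_j$ by $2^{-a/2}\varepsilon_j$.

(2.8) Step 3. Put $d_j=d(\nabla f(x_j),I(x_j,\varepsilon_j))$. Let $x_{j+1}=x_j+t_jd_j$ minimize $f$ on the feasible part of the ray from $x_j$ along $d_j$. Increase $j$ and go to step 1.

Schultz's algorithm is the case $a=2$. Step 2 is finite because $I(x_j,\varepsilon_j)=I(x_j,0)$ for small $\varepsilon_j$. The algorithm can stop only at $\bar x$, in which case we repeat the last point. With $\theta=\varepsilon p^{-a/2}$, the accepted tolerance satisfies

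(2.9) $\quad\varepsilon_j=\theta p_j^{a/2}\le\theta\|d_j\|^a\le\theta\|\nabla f(x_j)\|^a.$

Call step $j$ *blocked* if $t_j$ is the largest feasible step. By 2.5 there is then a constraint $i_j$ with

(2.10) $\quad h_{i_j}(x_j)>\varepsilon_j,\qquad h_{i_j}(x_{j+1})=0.$

If the step is not blocked, then $\nabla f(x_{j+1})d_j=0$, and hence $t_j\ge1/L$.

We write $r_j=\|x_j-\bar x\|$ and say that convergence is *linear* if $r_j=O(q^j)$ for some $q<1$. The notation $u\asymp v$ means that $u/v$ lies between two positive constants.

## 3. Counting Theorems

We first show that a projection of the solution of a nearly linear recursion cannot turn often in a short time.

**(3.1) Definition.** A family of vectors $v_j$ is *$\kappa$-aligned* if there is a unit vector $e$ such that $\big\|v_j-\|v_j\|e\big\|\le\kappa\|v_j\|$ for all $j$.

**(3.2) Lemma.**

(a) Suppose the $v_j$ are $\kappa$-aligned and $\|v_j'-v_j\|\le\eta\max(\|v_j\|,\|v_j'\|)$ with $\eta<1$. Then the $v'_j$ are $(\kappa+2\eta)$-aligned.

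(b) Suppose the increments $w_{j+1}-w_j$ of a finite sequence are $\kappa$-aligned, with $0<\kappa<1/4$. Then the indices can be divided into at most $\lceil\pi/\kappa\rceil$ intervals on each of which the $w_j$ are $9\kappa$-aligned.

Proof: In (a), $v_j$ and $v_j'$ vanish together. When they are nonzero their normalizations differ by at most $2\|v_j-v_j'\|/\max(\|v_j\|,\|v_j'\|)$.

In (b), let $w_o$ be a term of least norm, and let $\ell_j$ be the signed length of the polygon from $w_o$ to $w_j$. Then $\ell_j$ is nondecreasing and $\|w_j-w_o-\ell_je\|\le\kappa|\ell_j|$. It follows that $(1-\kappa)|\ell_j|\le\|w_j-w_o\|\le2\|w_j\|$, so
$$\|w_j-(w_o+\ell_je)\|\le4\kappa\|w_j\|.$$
The points $w_o+\ell_je$ move monotonically on a line, which either passes through the origin or subtends an angle $\pi$ there. They therefore form at most $\lceil\pi/\kappa\rceil$ consecutive $\kappa$-aligned groups. Now apply (a).

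Q.E.D.

**(3.3) Lemma.** Given $n$ and $0<\kappa<1/4$, there are $\delta>0$ and an integer $S$ with the following property. Let $P$ be an orthogonal projection in $R^n$, let $A$ be a matrix with $\|A\|\le\lambda$, and let a finite sequence $g_0,g_1,\dots$ satisfy
$$\|g_{j+1}-g_j-t_jAg_j\|\le3\lambda t_j\|Pg_j\|,\qquad t_j>0,\qquad\lambda\sum t_j\le\delta.$$
Then the indices can be divided into at most $S$ intervals on each of which the $Pg_j$ are $\kappa$-aligned.

Proof: The case $\lambda=0$ is trivial, and otherwise we rescale so that $\lambda=1$. Constants in $O(\cdot)$ depend only on $n$.

Let $\zeta^n+\alpha_1\zeta^{n-1}+\dots+\alpha_n$ be the characteristic polynomial of $A$. Put $B_0=\mathrm{Id}$ and $B_{i+1}=B_iA+\alpha_{i+1}\mathrm{Id}$. These coefficients and matrices are $O(1)$, and $B_n=0$ by the Cayley-Hamilton theorem. The vectors $z^i_j=PB_ig_j$ thus satisfy

(3.4) $\quad z^i_{j+1}=z^i_j+t_jz_j^{i+1}+O(t_j\|z^0_j\|)\quad(0\le i<n),\qquad z_j^n=0.$

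Starting from $w^n_j=0$, we construct vectors $w_j^i$ for $i=n-1,\dots,0$ such that

(3.5) $\quad\|z_j^i-w_j^i\|\le O(\delta)\Big(\|w_j^i\|+\sum_{l<i}\|z_j^l\|\Big),$

(3.6) $\quad w_{j+1}^i-w_j^i=t_jw_j^{i+1}+O(\delta t_j\|w_j^{i+1}\|).$

Suppose 3.5 holds for $i+1$, as it does when $i+1=n$. Put $Z_j=(z_j^0,\dots,z_j^i)$. Any vector of size $O(\|Z_j\|)$ is the image of $Z_j$ under a matrix of norm $O(1)$. Hence 3.4 and 3.5 give
$$Z_{j+1}=(\mathrm{Id}+t_jG_j)Z_j+t_j(0,\dots,0,\tilde w_j),$$
where $\|G_j\|=O(1)$ and $\tilde w_j=w_j^{i+1}+O(\delta\|w_j^{i+1}\|)$.

Let $\Psi_0=\mathrm{Id}$ and $\Psi_{j+1}=(\mathrm{Id}+t_jG_j)\Psi_j$. For small $\delta$ these matrices are invertible, with $\Psi_j^{-1}=\mathrm{Id}+O(\delta)$. Define $w_j^i$ to be the last block of $\Psi_j^{-1}Z_j$. Then $w_j^i=z_j^i+O(\delta\|Z_j\|)$, which gives 3.5. The identity
$$\Psi_{j+1}^{-1}Z_{j+1}-\Psi_j^{-1}Z_j=t_j\Psi_{j+1}^{-1}(0,\dots,0,\tilde w_j)$$
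gives 3.6.

Now put $\kappa_0=\kappa/(2\cdot18^n)$ and take $\delta$ small compared with $\kappa_0$. The $w_j^n$ are $\kappa_0$-aligned. Suppose the $w_j^{i+1}$ are $\kappa'$-aligned on an interval, where $\kappa'=18^{n-i-1}\kappa_0$. By 3.6 and lemma 3.2(a), the increments of $w_j^i$ are $2\kappa'$-aligned there. By lemma 3.2(b), the $w_j^i$ are $18\kappa'$-aligned on each of at most $\lceil\pi/\kappa_0\rceil$ subintervals.

After $n$ stages the $w^0_j$ are $\kappa/2$-aligned on each of at most $S=\lceil\pi/\kappa_0\rceil^n$ intervals. Since $Pg_j=z_j^0=w_j^0+O(\delta\|w_j^0\|)$, lemma 3.2(a) completes the proof.

Q.E.D.

Consider now a finite succession of steps between points of $X$, with arbitrary vectors $g_j$ in place of gradients. Let $t_j>0$ and $T=\sum t_j$. Given $\delta>0$ and $\Gamma\ge1$, we call it a *run* if the following conditions hold for some $\bar\varepsilon>0$, some matrix $Q$ and some vector $q$:

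(3.7) $x_{j+1}=x_j+t_jd_j$, where $d_j=d(g_j,I(x_j,\varepsilon_j))$ and $\bar\varepsilon\le\varepsilon_j\le\Gamma\bar\varepsilon$.

(3.8) Every step has a constraint $i_j$ satisfying 2.10.

(3.9) $T\|Q\|\le\delta$, and $T\|g_j-Qx_j-q\|\le\delta\bar\varepsilon$ for every step.

Condition 3.9 says that the time is short, and that the departure of $g_j$ from an affine function is too small to move a point across the tolerance in that time. Any set of consecutive steps of a run is again a run.

**(3.10) Theorem.** There is a $\delta>0$, depending only on the normals, such that for every $\Gamma\ge1$ the number of steps in a run is at most a number $N$ depending only on the normals and $\Gamma$.

Proof: *Choice of $\delta$.* A *type* is a pair $(J,i)$ consisting of a set of constraints and a constraint. Step $j$ has type $(J_j,i_j)$, where $J_j$ is the set in 2.5. For each nonempty set $\mathcal T$ of types, define
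$$W=\sum_{(J,i)\in\mathcal T}M_{J\cup\{i\}},\qquad V=\bigcap_{(J,i)\in\mathcal T}M_J,\qquad E=W\cap V^\perp.$$
For $J$ occurring in $\mathcal T$, let $\Pi_J$ be the projection on $W\cap M_J^\perp$, which is a subspace of $E$.

For each unit vector $y\in E$ choose $\kappa(y)>0$ so small that the following hold for all $J,J',i$ occurring in $\mathcal T$:

(3.11) If $y'-\Pi_Jy'\in P_EK_J$ for some $y'\in E$ with $\|y'-y\|<\kappa(y)$, then $y-\Pi_Jy\in P_EK_J$.

(3.12) $\kappa(y)\le\frac14\|\Pi_Jy-\Pi_{J'}y\|^2$ whenever the right side is nonzero.

(3.13) $\kappa(y)\le|n_iy|$ whenever the right side is nonzero.

Condition 3.11 can be met because the finitely generated cones $P_EK_J$ are closed.

Cover the unit sphere of $E$ by finitely many open balls with centers $y$ and radii $\kappa(y)/2$. Do this for each of the finitely many sets $\mathcal T$. Fix $0<\kappa<1/4$ with $8\kappa\le\kappa(y)$ for all these centers, and take $\delta\le\kappa/2$ and $S$ from lemma 3.3.

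*Division of a run.* Take a run, and let $\mathcal T$ be the set of its types. Put $y_j=-P_Eg_j$ and $\Pi_j=\Pi_{J_j}$. By 2.5,

(3.14) $\quad d_j=-P_{W^\perp}g_j+\Pi_jy_j,\qquad y_j-\Pi_jy_j\in P_EK_{J_j}.$

Since $n_{i_j}\in W$, condition 3.8 gives

(3.15) $\quad t_j\|y_j\|\ge t_jn_{i_j}d_j>\bar\varepsilon.$

Let $\tilde g_j=Qx_j+q$. By 3.9 and 3.15 we have $\|g_j-\tilde g_j\|\le\delta\|y_j\|$. Since $\tilde g_{j+1}-\tilde g_j=t_jQd_j$, it follows that
$$\|\tilde g_{j+1}-\tilde g_j+t_jQP_{W^\perp}\tilde g_j\|\le(1+\delta)t_j\|Q\|\,\|y_j\|\le3t_j\|Q\|\,\|P_E\tilde g_j\|.$$
Apply lemma 3.3 with $A=-QP_{W^\perp}$ and $P=P_E$, and then lemma 3.2(a). This divides the run into at most $S$ pieces on each of which the $y_j$ are $2\kappa$-aligned. On one piece the unit vectors $\hat y_j=y_j/\|y_j\|$ differ by at most $4\kappa$. Hence one of our centers $y$ satisfies $\|\hat y_j-y\|<\kappa(y)$ throughout the piece.

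*Length of a piece.* We use induction on the number $k$ of types. Suppose that runs with fewer than $k$ types have fewer than $H$ steps, which holds for $k=1$ with $H=1$. In a run with $k$ types, any $H$ consecutive steps then contain all the types. It suffices to bound the length of a piece having more than $H$ steps.

We claim that the vectors $\omega_j=\Pi_jy$ are not all equal on such a piece. Suppose they are. The common vector $y-\omega_j$ lies in every $M_{J_j}$, hence in $V\cap E=\{0\}$. Thus $\Pi_jy=y$, and $y$ is orthogonal to every $M_{J_j}$. As $y\in W$, there is a type $(J,i)\in\mathcal T$ with $n_iy\ne0$. By 3.13,
$$n_id_j=\|y_j\|\big(n_iy+n_i\Pi_j(\hat y_j-y)\big)$$
has the same strict sign throughout the piece. But $i_j=i$ for one of the first $H$ steps, and then $n_id_j>0$ while $n_id_{j+1}\le0$. This proves the claim.

Among the first $H$ steps choose a step $o$ with $\|\omega_o\|$ least. This norm is least over the whole piece. By 3.11 and 3.14,
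$$\nu\equiv y-\omega_o=\sum_{i\in J_o}u_iP_En_i,\qquad u_i\ge0,$$
where the $u_i$ may be fixed in advance for each choice of $\mathcal T$, $y$ and $J_o$. Define
$$\Phi(x)=\sum_{i\in J_o}u_ih_i(x).$$
Then $\Phi\ge0$ on $X$ and $\Phi(x_o)\le\Gamma\bar\varepsilon\sum u_i$. By 3.14,
$$\Phi(x_j)-\Phi(x_{j+1})=t_j\|y_j\|\,(\Pi_j\nu)\hat y_j.$$
If $\omega_j=\omega_o$, then $\Pi_j\nu=0$ and $\Phi$ is unchanged. If $\omega_j\ne\omega_o$, the choice of $o$ and 3.12 give
$$(\Pi_j\nu)y=\|\omega_j\|^2-\omega_o\omega_j\ge\tfrac12\|\omega_j-\omega_o\|^2\ge2\kappa(y).$$
Since $\|\nu\|\le1$, it follows from 3.15 that $\Phi$ then decreases by at least $\kappa(y)\bar\varepsilon$.

By the claim, the second case occurs in every $H$ consecutive steps. The piece therefore has at most $H\big(2+\Gamma\sum u_i/\kappa(y)\big)$ steps. There are at most $S$ pieces and finitely many choices of $\mathcal T$, $y$ and $J_o$, so the induction is complete.

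Q.E.D.

## 4. Rate of Convergence of the Kuhn-Tucker Algorithm

In this section $a\ge1$, and we may suppose that the algorithm does not stop. The letters $c,C$ denote positive constants independent of $j$. Put
$$\bar g=\nabla f(\bar x),\qquad\sigma(x)=\bar g(x-\bar x),\qquad D(x)=f(x)-f(\bar x)-\sigma(x).$$
On $X$ we have $\sigma\ge0$ and $\frac\mu2\|x-\bar x\|^2\le D(x)\le\frac L2\|x-\bar x\|^2$.

The line search gives $\nabla f(x_{j+1})d_j\le0$, so $t_j\le1/\mu$. Comparison with the step $\min(t_j,1/L)$ then yields

(4.1) $\quad f(x_j)-f(x_{j+1})\ge\tfrac12\min(t_j,1/L)\|d_j\|^2\ge\dfrac{\mu}{2L}\,t_j\|d_j\|^2.$

We shall use the theorem of Hoffman [1952]: the distance from a point to the solution set of a fixed consistent system of linear equations and inequalities is at most a constant times the largest violation.

**(4.2) Lemma.** We have $p_j\to0$ and $x_j\to\bar x$. For large $j$,
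$$\sigma(x_j)\le C\varepsilon_j,\qquad r_j\le C\sqrt{p_j}.$$

Proof: Whether or not the step is blocked, $t_j\|d_j\|^2\ge\min(\varepsilon_j\sqrt{p_j},\,p_j/L)$. So 4.1 implies $p_j\to0$.

For large $j$, step 2 has therefore rejected at least one pair. With $I=I(x_j,2^{a/2}\varepsilon_j)$, there is thus a $\nu\in K_I$ such that $\|\nabla f(x_j)+\nu\|<\sqrt{2p_j}$. Consider a set $I$ which arises infinitely often. At any limit point $\hat x$ of the corresponding $x_j$, the constraints in $I$ are active and $-\nabla f(\hat x)\in K_I$. Hence $\hat x=\bar x$, which proves $x_j\to\bar x$.

It also follows that, for large $j$, the constraints in $I$ are active at $\bar x$ and $-\bar g=\sum_{i\in I}u_in_i$, with $u\ge0$ depending only on $I$. Consequently $\sigma(x_j)=\sum u_ih_i(x_j)\le C\varepsilon_j$.

By Hoffman's theorem there is an $x'\in X$, with all constraints in $I$ active, such that $\|x'-x_j\|\le C\varepsilon_j$. Both $\nu$ and $\bar g$ are orthogonal to $x'-\bar x$, so
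$$\mu\|x'-\bar x\|^2\le(\nabla f(x')+\nu)(x'-\bar x).$$
Thus $r_j\le C(\sqrt{p_j}+\varepsilon_j)$. Finally $\varepsilon_j\le C\sqrt{p_j}$ because $a\ge1$.

Q.E.D.

**(4.3) Theorem.** Let the problem belong to $\mathcal F_s$, $2\le s\le3$, and let $x_1\in X$ be arbitrary.

(a) If $1\le a\le s-1$, convergence is linear.

(b) If $a>s-1$, then $r_j=O(j^{-\beta})$, where $\beta=s/(a+1-s)$.

(c) For Schultz's power $a=2$, the error $f(x_j)-f(\bar x)$ tends to zero linearly if $s=3$, and is $O(j^{-2s/(3-s)})$ if $s<3$.

Proof: We discard finitely many steps whenever necessary. Let $\bar d_j=-P_{M_{J_j}^\perp}\bar g$. These vectors belong to a finite set, and $\|d_j-\bar d_j\|\le Lr_j\to0$. Call step $j$ *steep* if $\bar d_j\ne0$ and *flat* if $\bar d_j=0$.

In a steep step $\|d_j\|\ge c$ and $-\bar gd_j=\bar d_jd_j\ge c\|d_j\|$. The step has length at least $\min(\varepsilon_j,\|d_j\|/L)=\varepsilon_j$. Hence

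(4.4) $\quad\sigma(x_j)-\sigma(x_{j+1})\ge c\|x_{j+1}-x_j\|\ge c\varepsilon_j.$

By lemma 4.2, a steep step therefore satisfies

(4.5) $\quad\sigma(x_{j+1})\le(1-c)\sigma(x_j),\qquad\sigma(x_j)\ge cr_j^a.$

In a flat step $\bar gd_j=0$ and $cr_j\le\sqrt{p_j}\le\|d_j\|\le Lr_j$. Hence

(4.6) $\quad\sigma(x_{j+1})=\sigma(x_j),\qquad\|d_j\|\asymp r_j,\qquad\varepsilon_j\asymp r_j^a.$

The function $\sqrt D$ is Lipschitz on $X$, because
$$|D(x)-D(y)|\le L\max(\|x-\bar x\|,\|y-\bar x\|)\,\|x-y\|.$$
Put $R_j=\sqrt{D(x_j)}+\Lambda\sigma(x_j)$. By 4.4 we can fix $\Lambda>0$ so large that $R_j$ does not increase in steep steps. We have $R_j\asymp r_j$. In flat steps, 4.1 and 4.6 give $D(x_j)-D(x_{j+1})\ge ct_jr_j^2$, and hence

(4.7) $\quad R_j-R_{j+1}\ge ct_jR_j.$

Thus both $R_j$ and $\sigma(x_j)$ are nonincreasing. By 4.5, at most $Ck$ steep steps have $R_j>2^{-k}$, for $k\ge1$.

Fix $\rho\le1$ and consider the interval of indices with $\rho/2<R_j\le\rho$. By 4.7 its flat steps satisfy $\sum t_j\le C$. By 4.6 their tolerances lie in $[\bar\varepsilon,\Gamma\bar\varepsilon]$, where $\bar\varepsilon=c\rho^a$ and $\Gamma$ is independent of $\rho$. Take $\delta$ and $N$ from theorem 3.10.

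Consider $N+1$ consecutive flat steps in this interval, with total time $T$. If one is not blocked, then $T\ge1/L$. Otherwise 3.7 and 3.8 hold, so 3.9 must fail. All the points lie within $C\rho T$ of the first. Using the approximation 2.4 at that point, we find that
$$CT>\delta\qquad\text{or}\qquad CT(\rho T)^{s-1}>\delta c\rho^a.$$
In every case
$$T\ge c\rho^\gamma,\qquad\gamma=\max\{0,(a+1-s)/s\}.$$

The steep steps divide the interval into stretches of flat steps. Cut each stretch into groups of $N+1$ steps and a remainder. There are at most $C\rho^{-\gamma}$ complete groups. If the interval contains $v$ steep steps, its length is therefore at most $C(\rho^{-\gamma}+v)$. Summing over $\rho=2^{-l}$ gives
$$\#\{j\mid R_j>2^{-k}\}\le C\Big(k+\sum_{l=0}^{k-1}2^{l\gamma}\Big).$$
Since $R_j$ is monotone, this proves (a) when $\gamma=0$ and (b) when $\gamma>0$.

For $s=3$, part (c) follows from (a) and $f(x_j)-f(\bar x)\le Cr_j$. Let $s<3$. Then $D(x_j)=O(j^{-2\beta})$. If some step $k$ with $j/2\le k\le j$ is flat, then
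$$\sigma(x_j)\le\sigma(x_k)\le C\varepsilon_k\le Cr_k^2=O(j^{-2\beta}).$$
If there is no such step, $\sigma(x_j)$ is exponentially small by 4.5.

Q.E.D.

## 5. Slowly Convergent Examples

The parameters $\varepsilon,p>0$ are arbitrary throughout this section. We first show that the exponents in theorem 4.3 cannot be improved.

**(5.1) Theorem.** Let $2\le s\le3$, $a>s-1$ and $\beta=s/(a+1-s)$. There are a problem in $\mathcal F_s$ with $X=[0,1]^3$ and a starting point for which
$$r_j\asymp j^{-\beta},\qquad f(x_j)-f(\bar x)\asymp j^{-2\beta}.$$

Proof: Let $B>0$ be small. For $k\ge1$ put
$$z_k=Bk^{-\beta},\qquad\eta_k=2\theta(2z_k)^a,\qquad t_k=1-\frac{z_{k+1}}{z_k},\qquad\rho_k=\frac{z_k-z_{k+1}}3.$$
Let $x_k=(z_k,\eta_k,0)$ for even $k$ and $x_k=(z_k,0,\eta_k)$ for odd $k$. Define $e_k=(x_k-x_{k+1})/t_k-x_k$, whose first component is zero. We have $t_k\asymp1/k$, $\rho_k\asymp Bk^{-\beta-1}$ and $a\beta-1=(\beta+1)(s-1)$. Therefore, with $C$ independent of $B$ and $k$,
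$$\|e_k\|\le CB^ak^{1-a\beta}\le CB^{a+1-s}\rho_k^{s-1}.$$

The balls with centers $x_k$ and radii $\rho_k$ are disjoint and do not contain $0$. Let $\chi$ be a smooth function, supported in the open unit ball and equal to $1$ near $0$. Put
$$f(x)=\tfrac12\|x\|^2+\sum_k\psi_k(x),\qquad\psi_k(x)=\chi\Big(\frac{x-x_k}{\rho_k}\Big)\,e_k(x-x_k).$$
The derivatives of $\psi_k$ of order $l\le3$ are bounded by $CB^{a+1-s}\rho_k^{s-l}$. Since the supports are disjoint, $\sum\psi_k$ is continuously differentiable, and its gradient has Lipschitz constant at most $CB^{a+1-s}$. If $s>2$, the Hessians of the $\psi_k$ tend uniformly to zero and have bounded Hölder constants of exponent $s-2$. For small $B$ the problem thus belongs to $\mathcal F_s$, with $\mu=1/2$, $L=3/2$, $\bar x=0$ and $\nabla f(0)=0$.

By construction $\nabla f(x_k)=x_k+e_k=(x_k-x_{k+1})/t_k$. For small $B$ its norm is at most $2z_k$, and all nonzero slacks at $x_k$ are at least $\eta_k$. By 2.9 the accepted tolerance is less than $\eta_k$. Only the active bound is therefore counted, and $-\nabla f(x_k)$ points away from it. So the search direction is $-\nabla f(x_k)$, and the ray leaves $X$ at $x_{k+1}$. For $k\ge k_0$, say, we have $t_k<1/L$, and the step is blocked there. Started at $x_{k_0}$, the algorithm generates the points $x_k$.

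Q.E.D.

A large tolerance does harm in a different way. It makes the algorithm solve the wrong subproblem too accurately.

**(5.2) Theorem.** Let $0<a<1$. There is a strongly convex quadratic on a box in $R^3$ for which $\log(1/r_j)\asymp\sqrt j$ on a nonempty open set of starting points.

Proof: Let $x=(\xi,z)\in[0,1]\times[-1,1]^2$, and put
$$B=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad e=(2,-1),\qquad f=\tfrac12\xi^2+\tfrac12(z-\xi e)B(z-\xi e).$$
With $w=B(z-\xi e)$ we have $\nabla f=(\xi-ew,\,w)$. Also $Be=(3,0)$ and $\partial^2f/\partial\xi^2=7$.

We work in a small level set about $\bar x=0$. By 2.9, only the constraint $\xi\ge0$ can then be counted as active or be reached. Call a step *free* if $\varepsilon_j<\xi$ and *held* otherwise. For small $\xi>0$ we have:

(5.3) In a free step, $\|w\|\le C\xi^{1/a}=o(\xi)$.

(5.4) In a held step with $|ew|\le\xi$, the direction is $(0,-w)$ and $\xi\le\theta\|w\|^a$.

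For 5.3, note that a tolerance in $[\xi,2^{a/2}\xi)$ was rejected, and that $\phi\ge\|w\|^2$ for that tolerance. Statement 5.4 follows from the definition of $d_j$ and 2.9.

Start with $\xi>0$ small and $\theta\|w\|^a<\xi$. Then $|ew|\le\xi$, so the first step is free by 5.4. We follow the cycle from one free step to the next. Let $\xi$ denote the value at the start of the cycle. All estimates are uniform as $\xi\to0$.

The free step has direction $(-\xi,0,0)+o(\xi)$ and $t=1/7+o(1)$. It leads to
$$\xi'=\tfrac67\xi+o(\xi),\qquad w'=(\tfrac37\xi,0)+o(\xi),\qquad\xi'-ew'=o(\xi).$$
By 5.3 the next step is held. It has direction $(0,-w')+o(\xi)$ and $t=1/2+o(1)$, and leads to
$$\xi''=\tfrac67\xi+o(\xi),\qquad w''=(0,-\tfrac3{14}\xi)+o(\xi).$$

Now $\|e\|\,\|w''\|<\xi''$. By 5.4, as long as $\|w\|\le\|w''\|$, further held steps are exact steepest descent steps in $z$ alone. Such a step turns $w$ through a right angle and multiplies its norm by $|\cos2\vartheta|/(2+\sin2\vartheta)$, where $\vartheta$ is the polar angle of $w$. This angle stays within $o(1)$ of a multiple of $\pi/2$, so every factor is $1/2+o(1)$.

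By 5.3 and 5.4, the next free step comes when $\|w\|\asymp\xi^{1/a}$. The cycle therefore has a number of steps of order $\log(1/\xi)$. It multiplies $\xi$ by $6/7+o(1)$, and $r_j\asymp\xi$ throughout it. In the $k$th cycle, both $\log(1/r_j)$ and the number of steps are thus of order $k$.

Q.E.D.

For $a>2$, theorem 5.1 already excludes a general linear rate in $\mathcal F_3$. Since more smoothness allowed a larger power in theorem 4.3, one might expect still more smoothness to allow $a>2$. It does not.

**(5.5) Theorem.** Let $a>2$ and $\alpha>5/(a-2)$. There is a cubic polynomial, strongly convex on a polytope in $R^5$, for which $r_j\asymp j^{-\alpha}$ on a nonempty open set of starting points.

Proof: Let $\zeta\in(1,2)$ be a root of $2\zeta^3-2\zeta^2-3\zeta-1$, which changes sign on that interval. Put
$$A=\frac{\zeta^2+1}{\zeta+1},\qquad H_*=\frac{\zeta^2(\zeta-1)}{(\zeta+1)^2},\qquad F_H(u)=u-\frac{H^2}{u^2}+\frac{AH}{|u|}.$$
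Substitution shows that $F_{H_*}$ interchanges $u_+=H_*/\zeta$ and $u_-=-H_*$. The equation for $\zeta$ is equivalent to $H_*+A=2$, so
$$F_{H_*}'(u_-)=(H_*+A-2)/H_*=0.$$
Let $U_-$ and $U_+$ be the closed intervals about $u_-$ and $u_+$ with radii $\omega$ and $\omega^{3/2}$. For small $\omega>0$ they exclude $0$, and $F_{H_*}$ maps each into the interior of the other. There is a $\kappa\in(0,H_*)$ such that this remains true for $F_H$, with a uniform margin, when $|H-H_*|\le\kappa$.

The variables of the problem are $(z_0,z_1,z_2,\xi,\eta)$. With $\lambda=2\alpha+5$, define
$$f=\frac12\sum_{i=0}^2(\alpha+i)z_i^2+\frac\lambda2(\xi^2+\eta^2)-\xi q,\qquad q=z_0z_2-z_1^2-Az_1z_2.$$
Let $X$ be given by $|\xi|\le\eta\le\rho$ and $|z_i|\le\rho$. For small $\rho$ the Hessian is positive definite on $X$, and $\bar x=0$.

Where $z_0,z_1,z_2,\eta$ are positive, put
$$\tau=\frac{z_1}{z_0},\qquad Y=\frac{z_0}{\tau^\alpha},\qquad u=\frac q{\tau^2z_0z_2},\qquad H=\frac{2\eta}{\tau^3z_0z_2}.$$
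Then $z_2(1-A\tau-u\tau^2)=\tau^2z_0$. For small $\tau$ and bounded $u$, these four quantities may thus be used as coordinates in place of $z$ and $\eta$. Call a point *good* if $\tau$ is sufficiently small and
$$\tfrac12\le Y\le2,\qquad u\in U_+\cup U_-,\qquad|H-H_*|\le\kappa,\qquad\xi=-\eta\operatorname{sgn}u.$$
The estimates below are uniform over good points.

At a good point $z_i\asymp\tau^{\alpha+i}$, $\eta\asymp\tau^{2\alpha+5}$ and $\|\nabla f\|=O(\tau^\alpha)$. Since $a\alpha>2\alpha+5$, the accepted tolerance is $o(\eta)$ by 2.9. So only the face containing the point is counted as active. Along $-\nabla f$ we have
$$\xi(t)=(1-\lambda t)\xi+tq,\qquad\eta(t)=(1-\lambda t)\eta.$$
This ray points strictly away from that face, and hence is the search ray. It meets the opposite face $\xi=\eta\operatorname{sgn}u$ at
$$t=\frac{2\eta}{|q|+2\lambda\eta}=\frac{\tau H}{|u|}+O(\tau^2).$$
For small $\tau$ no other face is met earlier and $t<1/L$, so the step is blocked there.

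Denote the new values by primes. Since $\partial q/\partial z_i=O(z_0)$ and $t\eta z_0/z_i=O(\tau^4)$,
$$z_i'=z_i\big(1-(\alpha+i)t+O(\tau^4)\big).$$
Using $\lambda=3+\alpha+(\alpha+2)$, we obtain

(5.6) $\quad\tau'=\tau(1-t+O(\tau^2)),\qquad Y'=Y(1+O(\tau^2)),\qquad H'=H(1+O(\tau^2)).$

With $v=1-(\alpha+1)t$, the variables $z_0,z_1,z_2$ are multiplied by $v+t$, $v$, $v-t$, up to $O(\tau^4)$. Hence
$$q'=v^2q-t^2z_0z_2+Avt\,z_1z_2+O(\tau^4z_0z_2).$$
Division by $\tau'^2z_0'z_2'=\tau^2z_0z_2(1+O(\tau))$ gives

(5.7) $\quad u'=F_H(u)+O(\tau).$

Thus $u'$ lies in the interior of the other interval, and $\xi'=-\eta'\operatorname{sgn}u'$.

Start at a good point with $|Y-1|<1/4$, $|H-H_*|<\kappa/2$ and $\tau=\tau_1$ very small. While the iterates remain good, 5.6 gives $\tau_j-\tau_{j+1}\asymp\tau_j^2$, so $\sum\tau_j^2=O(\tau_1)$. The total changes in $Y$ and $H$ are therefore $O(\tau_1)$. By induction every iterate is good. Moreover $1/\tau_{j+1}-1/\tau_j\asymp1$, and so $r_j\asymp\tau_j^\alpha\asymp j^{-\alpha}$.

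Finally take such a starting point with $Y=1$ and $H=H_*$. Its successor satisfies all the starting inequalities strictly. Every sufficiently near point of $X$ also takes a blocked step along $-\nabla f$ to the opposite face, since the inequalities which ensured this were strict. It lands near that successor, and hence at an admissible starting point. This gives the open set.

Q.E.D.

Theorems 4.3, 5.1, 5.2 and 5.5 together give the following.

**(5.8) Corollary.** Fix $a,\varepsilon,p>0$ and $2\le s\le3$. The algorithm converges linearly for every problem in $\mathcal F_s$ and every starting point if and only if $1\le a\le s-1$. It does so for every problem with a polynomial objective satisfying 2.2 if and only if $1\le a\le2$.

Remarks: (1) The rates are asymptotic. The constants come partly from a compactness argument, and we have not estimated them in terms of $m$ and $n$.

(2) For $a<1$ we do not claim that theorem 5.2 exhibits the worst rate. For $a>2$ and polynomial objectives, our results place the worst exponent between $3/(a-2)$ and $5/(a-2)$ without determining it.

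## 6. Relation to Other Convergence Results

The direction 2.5 is due to Rosen [1965], as reported by Schultz [1971], and $\varepsilon$-active constraints go back to Zoutendijk [1960]. Schultz proved that all limit points are optimal when $a=2$ and $f$ is convex and continuously differentiable. He gave no rate. The limit point argument in lemma 4.2 is essentially his lemma 5.38. Wolfe [1972] showed that without a tolerance the method can zigzag between two faces and converge to a point which is not optimal. Theorems 5.1 and 5.5 borrow his pattern of alternating faces.

Pironneau and Polak [1971] studied rates for feasible direction methods with other direction finding subproblems. Under convexity assumptions they proved linear convergence for two methods of their own, and for Zoutendijk's first procedure when the solution is a vertex. Luo and Tseng [1993] obtained linear rates without strict complementarity for a class of projection methods by means of error bounds, and lemma 4.2 is a bound of that kind. The set where $\sigma=0$ is the exposed face studied by Burke and Moré [1994].

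The closest recent result known to us is that of Gupta, Mortagy and Pokutta [2020]. They use the direction 2.5 with zero tolerance and prove linear convergence for smooth strongly convex functions on polytopes. To overcome short steps, their method holds the gradient fixed and follows a projection curve until enough progress has been made. The Kuhn-Tucker algorithm instead takes a new gradient after every blocked step. For $a=2$, estimating its progress one step at a time by 4.1 and lemma 4.2 yields only $f(x_j)-f(\bar x)=O(j^{-2})$. The exact rates require theorem 3.10.

Bertsekas [1982] takes a tolerance proportional to a residual. Facchinei, Fischer and Kanzow [1998] use larger tolerances, such as the square root of a residual, to identify degenerate constraints. Theorem 5.2 shows that the analogous choice $a=1/2$ can destroy linear convergence of the present algorithm. It makes no statement about their methods.

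Theorem 3.10 is a discrete and perturbed relative of the results on mode switches of continuous complementarity systems by Shen and Pang [2005] and Shen [2014]. The proof of lemma 3.3 combines the observer form of linear systems theory with a vector version of the factorization and Rolle argument of Pólya [1922].
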